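# Limits of tree inequalities for min-cut clustering

Claude

*Autonomous unpublished manuscript*

We study the subproblem that generates columns for min-cut clustering when its knapsack constraint has exactly one minimal dependent set, of size $k$. Tree and forest inequalities always close a fraction $1/\sqrt{8k}$ of the gap left by dropping the knapsack constraint. On complete graphs with $n$ nodes, $n$ large in terms of $k$, the worst-case fraction remains $O(1/\sqrt k)$ after adding all valid inequalities with planar support, all those with $o(n)$ edge variables, and any $n^{o(n)}$ others chosen before the objective. We also show that tree inequalities give all nontrivial facets through the origin on graphs of treewidth two, whereas any positive integers occur, up to scaling, as coefficients of such a facet on a planar graph of treewidth three.

*Key words:* Clustering, subproblem optimization, tree inequality, facet, sparse cutting plane, Steiner arborescence.

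## 1. Introduction and formulation

Let $G=(V,E)$ be a graph with $n$ nodes, weights $w_i\ge 0$, edge costs $c_e\ge0$ and node prices $\pi_i$. In the decomposition of Johnson, Mehrotra and Nemhauser [11], a new cluster is found by solving the knapsack quadratic program

$$\max\ f(x,z)=\sum_{e\in E}c_ez_e-\sum_{i\in V}\pi_ix_i, \tag{1}$$

$$0\le z_{ij}\le x_i,\quad z_{ij}\le x_j\quad (ij\in E),\qquad 0\le x_i\le1\quad(i\in V), \tag{2}$$

$$\sum_{i\in V}w_ix_i\le b,\qquad x\text{ integer}. \tag{3}$$

Let $Q$ be the polytope (2), and let $P$ be the convex hull of the solutions of (2)–(3). A node set is *dependent* if its weight exceeds $b$. If $F$ is a forest with $p$ components whose node set $W$ is dependent, then the *forest inequality*

$$\sum_{e\in F}z_e\le p-1+\sum_{i\in W}(\deg_F(i)-1)x_i \tag{4}$$

is valid for $P$. For $p=1$ it is a *tree inequality*. These inequalities were introduced in [11], where lifted stars closed between 65% and 97% of the gap on the subproblems reported. We ask how much (4) can be guaranteed to close, and whether a richer class would do better.

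Each inequality (4) is a consequence of excluding a single minimal dependent set. To measure how well it exploits that set, **we assume throughout that there is exactly one minimal dependent set $C$, and that $k=|C|\ge3$.** Any $C$ arises in this way: give weight $n$ to its nodes and weight 1 to the others, and let $b=kn-1$.

The polytope $P$ is then full dimensional. It is the convex hull of the $k$ faces $x_t=0$, $t\in C$, of $Q$. Hence the subproblem reduces to $k$ minimum cut problems, and $P$ has an extended formulation of size $O(k(n+|E|))$ [1]. The limits found below are therefore not due to NP-hardness.

Let $v_0$ and $v^*$ be the maxima of $f$ over $Q$ and $P$. For a family $\mathcal F$ of valid inequalities, let $v(\mathcal F)$ be the maximum over the points of $Q$ that satisfy $\mathcal F$. When $v_0>v^*$, the *strength* of $\mathcal F$ is

$$\rho(\mathcal F)=\frac{v_0-v(\mathcal F)}{v_0-v^*}.$$

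The gap reduction in [11] is measured from the relaxation that includes the knapsack row. If $\mathcal F$ contains that row, the reduction is at most $\rho(\mathcal F)$, so our negative results apply to it too.

The *support* of an inequality $\gamma z-\eta x\le\gamma_0$ is the set of edges with $\gamma_e>0$. An edge set, or an inequality with that support, has *density at most $\sigma$* if every $q$ nodes span at most $\sigma q$ of its edges. Forests have density at most 1, planar graphs at most 3, and graphs of treewidth $\tau$ at most $\tau$.

We obtain three results.

* Forest inequalities always have strength at least $1/\sqrt{8k}$. A complete description of $P$ needs only $n^{O(kn)}$ inequalities, each of density at most $k$.
* Let $2\le\sigma\le k/36$ and let $G$ be a sufficiently large complete graph. Take all valid inequalities of density at most $\sigma$, all those with at most $\delta n$ support edges, and any $n^{\delta n}$ others, where $\delta>0$ depends only on $k$. For some objective their joint strength is at most $6\sqrt{\sigma/k}$. This is our main result. With the first result, it shows that the worst-case strength of (4) is $\Theta(k^{-1/2})$, and that density $\Theta(k)$ is necessary and sufficient to guarantee constant strength.
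* On graphs of treewidth at most two, every facet through the origin comes from (2) or from a tree inequality. On planar graphs of treewidth three, such facets can have any prescribed positive rational ratios among their coefficients.

The polytope with a cardinality constraint was studied further by Mehrotra [13], and related inequalities for the whole partitioning problem by Ferreira et al. [8]. We know of no earlier worst-case bound on the strength of (4) for the subproblem. Such comparisons of classes of inequalities follow Goemans [10]. For other polytopes, limits on sparse inequalities appear in [5], and limits on small descriptions in the original variables in [3, 7]. Conforti et al. [4] relate the similar nonempty subgraph polytope to spanning forests; this is close to our case $C=V$.

Our proofs pass through the cut relaxation of the directed Steiner tree problem. Zosin and Khuller [15] showed that its integrality gap is $\Omega(\sqrt k)$. Li and Laekhanukit [12] abstracted their construction and obtained a gap polynomial in $n$. The patterns used in Section 3 are theirs. Their bounds concern integer solutions and freely chosen arc lengths. We need bounds for *fractional* solutions that are sparse or fixed in advance, with lengths that come from a point of $Q$.

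Section 2 describes $P$ and proves the guarantees. Section 3 gives the lower bounds, and Section 4 treats the facets through the origin.

## 2. Subproblem polytope and Steiner arborescences

### 2.1. Valid inequalities

Form a digraph $D$ on $V\cup\{0\}$ with a *root arc* $0i$ for each $i\in V$ and with both orientations of each edge. Associate with its arcs the affine functions

$$y_{0i}=1-x_i,\qquad y_{ij}=x_i-z_{ij}.$$

They are nonnegative on $Q$. For $U\subseteq V$, let $\operatorname{in}(U)$ be the set of arcs entering $U$. Let $p(U)$ be the point in which $x$ is the incidence vector of $V\setminus U$ and $z_{ij}=x_ix_j$. At $p(U)$, the vector $y$ is the incidence vector of $\operatorname{in}(U)$. Moreover, $p(U)\in P$ exactly when $U$ meets $C$.

We call the nodes of $C$ *terminals* and define

$$\mathrm{ST}=\{a\ge0:\ a(\operatorname{in}(U))\ge1\text{ for all }U\subseteq V\text{ meeting }C\}.$$

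Thus $a\in\mathrm{ST}$ if and only if the capacities $a$ admit a unit flow from $0$ to each terminal separately. For every such $a$, the inequality

$$ay\ge1 \tag{5}$$

is valid for $P$, since it holds at the feasible points $p(U)$ and lowering $z$ increases $y$.

A *Steiner arborescence* is a tree of $D$, directed away from $0$, that contains $C$. Deleting $0$ leaves a forest $F$ with $p$ components on a dependent set $W$. The sum of $y$ over the arborescence is

$$p+\sum_{i\in W}(\deg_F(i)-1)x_i-\sum_{e\in F}z_e.$$

So the forest inequalities are precisely the inequalities (5) given by Steiner arborescences. Tree inequalities are those that use one root arc.

**Lemma 1.** *For every objective (1) there are $a\ge0$ and $g\ge0$ such that*

$$v_0-f(x,z)=ay+gx\quad\text{identically}. \tag{6}$$

*They satisfy $a_{ij}+a_{ji}=c_{ij}$ for $ij\in E$, and $a(\operatorname{in}(U))\ge v_0-v^*$ for every $U$ meeting $C$.*

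**Proof.** Maximize $f$ subject only to $y\ge0$ and $x\ge0$. Since $c\ge0$, we may take $z_{ij}=\min(x_i,x_j)$. Such a point is the average of the points $p(\{i:x_i\le\theta\})$ over $0<\theta<1$. Hence the maximum is $v_0$, and it is attained at some $p(U_0)$. Linear programming duality gives (6). Comparing the coefficients of $z$ gives $a_{ij}+a_{ji}=c_{ij}$.

Evaluating (6) at $p(U_0)$ shows that $a(\operatorname{in}(U_0))=0$ and that $g$ vanishes outside $U_0$. If $U$ meets $C$, then $p(U\cup U_0)\in P$. Therefore

$$v_0-v^*\le a(\operatorname{in}(U\cup U_0))\le a(\operatorname{in}(U)).\qquad\square$$

**Corollary 2.** *Every inequality valid for $P$ but not for $Q$ is implied by (2) and a single inequality (5), in which $a\in\mathrm{ST}$ vanishes on both arcs of each edge outside the support.*

**Proof.** Given $\gamma z-\eta x\le\gamma_0$, apply Lemma 1 with $c_e=\max(\gamma_e,0)$ and $\pi=\eta$. Setting edge variables to zero preserves membership in $P$, so $v^*\le\gamma_0<v_0$. Then $a/(v_0-v^*)\in\mathrm{ST}$. A point of $Q$ satisfying the corresponding inequality (5) has

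$$\gamma z-\eta x\le f\le v_0-ay\le v^*\le\gamma_0.\qquad\square$$

When $C=V$, the polyhedron $\mathrm{ST}$ is integral by Edmonds' theorem [6], so (2) and (4) describe $P$. In general its fractional vertices are needed as well.

**Theorem 3.** *The polytope $P$ is described by (2) and $n^{O(kn)}$ inequalities of density at most $k$.*

**Proof.** By Corollary 2, and since $y\ge0$ on $Q$, it suffices to take (5) for the vertices of $\mathrm{ST}$. Fix a vertex $a$, and for each terminal $t$ a unit flow $\varphi^t\le a$ from $0$ to $t$.

Suppose that $q$ nodes of $V$ span more than $kq$ arcs of positive capacity. Then there is a nonzero vector $\epsilon$ on these arcs such that $(\epsilon_{uv}\varphi^t_{uv})$ is a circulation for every $t$, because this imposes only $kq$ homogeneous equations. Scale it so that $|\epsilon_{uv}|\le1$, and extend it by zero. The capacities $a_{uv}(1\pm\epsilon_{uv})$ admit the unit flows $\varphi^t_{uv}(1\pm\epsilon_{uv})$. This contradicts the choice of $a$ and proves the density bound. In particular, $a$ has at most $(k+1)n$ positive entries.

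To count the vertices, let $\chi(U)$ be the incidence vector of $\operatorname{in}(U)$ restricted to the positive arcs. By submodularity, the sets $U\ni t$ with $a(\operatorname{in}(U))=1$ are closed under union and intersection, and on them

$$\chi(U)+\chi(U')=\chi(U\cup U')+\chi(U\cap U').$$

If there are such sets, take a maximal chain $U_0\subset U_1\subset\cdots$ of them. For any such $U$, maximality shows that $\chi(U\cap U_i)-\chi(U\cap U_{i-1})$ is either $0$ or $\chi(U_i)-\chi(U_{i-1})$. Thus the chain spans all the vectors $\chi(U)$. Consequently $a$ is determined by its set of positive arcs and at most $k$ chains. There are $n^{O(kn)}$ choices for these. $\square$

### 2.2. Lifting

Sequential lifting, as used in [11], adds nothing under our assumption. Suppose that (4) defines a facet for the subgraph induced by $W$. Since $C\subseteq W$, nodes outside $W$ can be added to any feasible cluster, so their variables receive coefficient zero. Every node of $W$ lies in some cluster that satisfies (4) at equality. Hence each edge with an end outside $W$ also receives coefficient zero. Our bounds for (4) therefore cover the lifted inequalities.

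### 2.3. A guarantee for forest inequalities

The next proof uses the two-level greedy method for directed Steiner trees; see Charikar et al. [2]. We give the details because we need a comparison with the fractional optimum.

**Lemma 4.** *For arc lengths $\ell\ge0$ and $a\in\mathrm{ST}$, some Steiner arborescence has length at most $\sqrt{8k}\,\ell a$.*

**Proof.** Put $\lambda=\ell a$. Decomposing a unit flow gives, for each terminal $t$, a random simple path $\Pi_t$ from $0$ to $t$ that uses each arc $uv$ with probability at most $a_{uv}$. Its expected length is at most $\lambda$. The case $\lambda=0$ follows, so assume $\lambda>0$.

Let $R\subseteq C$ be nonempty and put $\theta=\lambda\sqrt{2/|R|}$. We claim that some node $v$ of $D$ and some nonempty $R'\subseteq R$ satisfy

$$\operatorname{dist}(0,v)+\sum_{t\in R'}\operatorname{dist}(v,t)\le\theta|R'|. \tag{7}$$

Suppose not. Define $q_t(v)=\max(0,\theta-\operatorname{dist}(v,t))$ and $q(v)=\sum_{t\in R}q_t(v)$. Then $q(v)<\operatorname{dist}(0,v)$ whenever $q(v)>0$. In particular, $q(0)=0$.

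On each arc we have $q_t(v)-q_t(u)\le\ell_{uv}$, and hence $q_t(v)^2-q_t(u)^2\le2\ell_{uv}q_t(v)$. Summing along $\Pi_t$ gives

$$\sum_{uv\in\Pi_t}\ell_{uv}q_t(v)\ge\theta^2/2.$$

Every node $v$ of $\Pi_t$ has $\operatorname{dist}(0,v)\le\ell(\Pi_t)$. With the convention $0/0=0$, it follows that

$$\sum_{uv\in\Pi_t}\ell_{uv}\frac{q_t(v)}{q(v)}>\frac{\theta^2}{2\ell(\Pi_t)}.$$

Take expectations, apply Jensen's inequality and sum over $t\in R$. This gives

$$\lambda\ge\sum_{uv}a_{uv}\ell_{uv}\sum_{t\in R}\frac{q_t(v)}{q(v)}>\frac{|R|\theta^2}{2\lambda}=\lambda,$$

a contradiction.

Now apply (7) repeatedly, with $R$ the set of terminals not yet reached. The selected paths have total length at most $\lambda\sum_{i=1}^k\sqrt{2/i}\le\lambda\sqrt{8k}$. Their union contains a Steiner arborescence. $\square$

**Theorem 5.** *For every graph and every objective with $v_0>v^*$, the forest inequalities have strength at least $1/\sqrt{8k}$.*

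**Proof.** Let $(x,z)\in Q$ satisfy all inequalities (4). With lengths $y$, every Steiner arborescence has length at least 1. Take $a$ from Lemma 1 and apply Lemma 4 to $a/(v_0-v^*)$. Then

$$v_0-f(x,z)\ge ay\ge(v_0-v^*)/\sqrt{8k}.\qquad\square$$

## 3. Lower bounds

### 3.1. A fractional solution

Following [12], a *pattern* is a bipartite graph $H$ with sides $A$ and $B$ and the following properties.

(a) The nodes of $A$ have degree $d$, and those of $B$ have degree $d'$.

(b) The edges are partitioned into $k$ matchings of a common size $s\ge1$, called *colors*. We write $K(\beta)$ for the set of colors at $\beta\in B$.

(c) Each $\alpha\in A$ has a set $J(\alpha)$ of at most $j$ colors such that $|K(\beta)\setminus J(\alpha)|\le j'$ for every edge $\alpha\beta$.

These properties imply

$$sk=d|A|=d'|B|,\qquad d\le k,\qquad d'\le j+j'. \tag{8}$$

Identify the colors with the terminals, and let $B'=\{\beta':\beta\in B\}$ be a copy of $B$. Let $G$ be a complete graph whose node set contains $A$, $B$, $B'$ and $C$ as disjoint subsets. Give cost 1 to the edges of $H$, the edges $\beta\beta'$, and the edges $\beta't$ with $t\in K(\beta)$. All other edges have cost 0; they and their arcs are called *idle*. Set $\pi_\alpha=d-1$, $\pi_\beta=1$, $\pi_{\beta'}=d'$, and all other prices to zero.

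The *forward arcs* are the arcs $0\alpha$ and the edges of cost 1 oriented in the order $A,B,B',C$. The sum of $y$ over the forward arcs is $|A|-f$. Hence $v_0=|A|$, attained at $p(\emptyset)$. Each color $t$ gives $s$ arc-disjoint forward paths from $0$ to $t$, and exactly $s$ forward arcs enter $t$. Therefore

$$v_0-v^*=s. \tag{9}$$

For $a\in\mathrm{ST}$ and $\theta>0$, let

$$E_\theta(a)=\{\alpha\beta\in A\times B:\ a_{\alpha\beta}>\theta\}.$$

We call $a$ *$\sigma$-tame* if, for every $\theta>0$, either $E_\theta(a)\cap H$ has density at most $\sigma$, or $|E_\theta(a)\cap H|\le|E_\theta(a)\setminus H|$.

**Lemma 6.** *Suppose that $\sigma\ge1$ and $5(j+\sigma j')\le k$. Then there is a point of $Q$ that satisfies (5) for every $\sigma$-tame $a\in\mathrm{ST}$ and has*

$$\frac{v_0-f}{v_0-v^*}=\frac{3(j+\sigma j')}{d}+\frac{\sigma j'}{d'}. \tag{10}$$

**Proof.** Put $\mu=(j+\sigma j')/k$ and $\nu=\sigma j'/k$, so that $\nu\le\mu\le1/5$. Define

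$$x_i=\begin{cases}1-\mu,&i\in C,\\ 1-2\mu,&i\in B\cup B',\\ 1-3\mu,&\text{otherwise.}\end{cases}$$

On the edges of cost 1, set $z_{\alpha\beta}=x_\alpha$, $z_{\beta\beta'}=x_\beta-\nu$ and $z_{\beta't}=x_{\beta'}$. On idle edges set $z=0$. This point lies in $Q$ and gives the following values of $y$.

| Arcs | Value of $y$ |
|---|---|
| forward arcs $\alpha\beta$ and $\beta't$ | $0$ |
| $\beta\beta'$ and $\beta'\beta$ | $\nu$ |
| reverses of the forward arcs $\alpha\beta$ and $\beta't$ | $\mu$ |
| root arcs | at least $\mu$ |
| idle arcs | at least $2\mu$ |

The sum over the forward arcs is $3\mu|A|+\nu|B|$. By (8) and (9), this proves (10).

Let $a$ be $\sigma$-tame. Call the arcs in the last three rows *long*, and let $\omega(v)$ be the total capacity of the long arcs entering $v$. For each terminal $t$, decompose a unit flow to $t$, within the capacities $a$, into simple paths. Altogether these paths have weight $k$.

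Every path begins with a long arc. Let $v$ be the head of its last long arc. The remainder of the path is one of

$$(t),\qquad(\beta',t),\qquad(\beta,\beta',t),\qquad(\alpha,\beta,\beta',t),$$

where $t\in K(\beta)$ and $\alpha\beta\in H$. For fixed $v$ and $t$, these paths have weight at most $\omega(v)$.

Call a path *exceptional* if it has the fourth form and $t\notin J(\alpha)$. The other paths serve at most $j$ terminals from each $v\in A$, and at most $d'\le j+j'$ terminals from each other $v$. Their total weight is therefore at most

$$j\sum_{v\in A}\omega(v)+(j+j')\sum_{v\notin A}\omega(v). \tag{11}$$

Each edge $\alpha\beta$ occurs in the remainders of exceptional paths for at most $j'$ terminals. Thus the exceptional paths have weight at most $j'X$, where

$$X=\sum_{\alpha\beta\in H}\min\{\omega(\alpha),\,a_{\alpha\beta},\,a_{\beta\beta'}\}.$$

Let $S_\theta=\{\alpha:\omega(\alpha)>\theta\}\cup\{\beta:a_{\beta\beta'}>\theta\}$. The terms of $X$ that exceed $\theta$ correspond to the edges of $E_\theta(a)\cap H$ spanned by $S_\theta$. By tameness, there are at most $\sigma|S_\theta|+|E_\theta(a)\setminus H|$ of them. Integrating over $\theta>0$ gives

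$$X\le\sigma\sum_{\alpha\in A}\omega(\alpha)+\sigma\sum_{\beta\in B}a_{\beta\beta'}+a(\text{idle}). \tag{12}$$

Combine (11) and (12) and divide by $k$. Since $j'/k\le\mu$, we obtain

$$1\le\mu\,a(\text{long})+\nu\sum_{\beta\in B}a_{\beta\beta'}+\mu\,a(\text{idle})\le ay.\qquad\square$$

### 3.2. Sparse inequalities and small families

We now choose the pattern at random, so that inequalities fixed in advance become tame even when they are dense.

**Theorem 7.** *Let $2\le\sigma\le k/36$ and $\delta=4^{-k}/600$, and let $n$ be sufficiently large in terms of $k$. Let $G$ be the complete graph on $n$ nodes, with one minimal dependent set, of size $k$. Let $\mathcal F$ consist of*

(i) *all valid inequalities of density at most $\sigma$;*

(ii) *all valid inequalities with at most $\delta n$ support edges; and*

(iii) *any collection of at most $n^{\delta n}$ further valid inequalities.*

*Then there are costs $c\in\{0,1\}^E$ and nonnegative integer prices for which $v_0>v^*$ and*

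$$\rho(\mathcal F)\le6\sqrt{\sigma/k}.$$

**Proof.** We begin with the pattern of [15]. Put $m=\lfloor\sqrt{\sigma k}\rfloor$. The two sides consist of the $m$-subsets and the $(m+1)$-subsets of $C$. Join $\alpha$ to $\beta$ if $\alpha\subset\beta$, and color this edge by the element of $\beta\setminus\alpha$. With $J(\alpha)=\alpha$, the parameters are

$$d=k-m,\qquad d'=m+1,\qquad j=m,\qquad j'=1.$$

Write $r=\sqrt{\sigma/k}\le1/6$. Then $(j+\sigma j')/k\le r+r^2<1/5$. The right side of (10) is at most

$$\frac{3(r+r^2)}{1-r}+r\le6r. \tag{13}$$

This pattern has at most $h=2^k$ nodes. Let $N=\lfloor(n-k)/(2h)\rfloor$, so that $N\ge n/(3h)$ for large $n$. Replace each node by $N$ copies. Fix a placement of the resulting sets $A$, $B$ and $B'$ in $V\setminus C$.

Next replace each edge by a uniformly random perfect matching between the copies of its ends, independently for different edges. Copies inherit their colors and their sets $J$. The resulting graph $H$ is a pattern with the same $k,d,d',j,j'$. Since $N!/(N-i)!\ge(N/e)^i$ for $0\le i\le N$, any $p$ specified pairs all belong to $H$ with probability at most $(e/N)^p$.

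We first consider small edge sets. For $q\le N/(30h)$, the probability that some $q$ nodes span at least $2q$ edges of $H$ is at most

$$\left(\frac{ehN}{q}\right)^q\left(\frac{eq}{4}\right)^{2q}\left(\frac eN\right)^{2q}
=\left(\frac{e^5hq}{16N}\right)^q\le3^{-q}.$$

Put $\epsilon=1/(60h)$. Summing over $q$ shows that, with probability at least $1/2$,

$$\text{every set of at most }\epsilon N\text{ edges of }H\text{ has density at most }2. \tag{14}$$

Now consider a fixed set of $p>\epsilon N$ pairs in $A\times B$. For large $N$, the probability that more than half of them belong to $H$ is at most

$$2^p(e/N)^{p/2}\le N^{-\epsilon N/3}. \tag{15}$$

For each inequality of $\mathcal F$ that is not valid for $Q$, fix a vector $a$ as in Corollary 2. These vectors do not depend on the random matchings. Each has at most $n^2$ distinct nonempty sets $E_\theta(a)$. Since $\delta=\epsilon/(10h)$ and $\epsilon N/3\ge\epsilon n/(9h)$, we have

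$$n^{\delta n+2}N^{-\epsilon N/3}\to0\qquad(n\to\infty).$$

By (15), we can therefore choose $H$ so that (14) holds and, for every vector $a$ arising from (iii), each set $E_\theta(a)$ of size greater than $\epsilon N$ has at most half of its pairs in $H$.

For this $H$, all the vectors are $\sigma$-tame. In case (i), every $E_\theta(a)$ lies in a support of density at most $\sigma$. In case (ii), it has at most $\delta n\le\epsilon N$ edges, so (14) applies. In case (iii), small sets are covered by (14) and large sets by the choice of $H$.

The point of Lemma 6 thus satisfies all of $\mathcal F$, and (13) completes the proof. $\square$

The collection (iii) must be chosen before the objective, since $f\le v^*$ is itself a valid inequality. By Theorem 3, its size $n^{\delta n}$ is best possible for fixed $k$, apart from the value of $\delta$. By Theorem 5, the bound on the strength is best possible up to a constant factor for each fixed $\sigma$. We do not know whether $\sqrt{\sigma/k}$ is the correct order when $1\ll\sigma\ll k$.

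### 3.3. Dependence on the number of nodes

The graphs in Theorem 7 are large compared with $k$. The pattern of [12] gives a bound polynomial in $n$.

**Theorem 8.** *For infinitely many $n$ there is an instance with $n$ nodes, one minimal dependent set and 0–1 edge costs in which, for every $\sigma\ge1$, the valid inequalities of density at most $\sigma$ have strength at most $\sigma n^{-1/45}$.*

**Proof.** Let $m$ be a large multiple of 4, and take a ground set of size $100m$. Let $A$ and the set of colors be two copies of the family of $m$-subsets, and let $B$ be the family of $2m$-subsets. Join $\alpha\subset\beta$ by an edge of color $\beta\setminus\alpha$. Let $J(\alpha)$ consist of the colors that share at least $m/4$ elements with $\alpha$. This is a pattern with

$$k=\binom{100m}{m},\qquad d=\binom{99m}{m}\ge\left(\frac{98}{99}\right)^mk\ge2^{-0.02m}k,\qquad d\ge d'=\binom{2m}{m}\ge\frac{4^m}{2m+1}.$$

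The entropy bound gives $\sum_{i\le m/4}\binom mi\le2^{0.82m}$. Hence we may take

$$j\le k\binom{m}{m/4}100^{-m/4}\le2^{-0.84m}k,\qquad j'=\sum_{i<m/4}\binom mi^2\le2^{1.64m}.$$

Use no nodes other than $A,B,B',C$. Then $n\le4(50e)^{2m}\le2^{15m}$. For large $m$ and all $\sigma\ge1$, the right side of (10) is at most

$$3\cdot2^{-0.82m}+4\sigma(2m+1)2^{-0.36m}\le\tfrac12\sigma2^{-m/3}\le\tfrac12\sigma n^{-1/45}.$$

If $\sigma n^{-1/45}\ge1$, there is nothing to prove. Otherwise this estimate and $d\le k$ give $6(j+\sigma j')\le k$. Lemma 6 and Corollary 2 then apply. $\square$

Theorems 7 and 8 are worst-case statements about the subproblem. They do not assert that these prices arise in a particular run of column generation.

## 4. Facets through the origin

Tree inequalities are tight at the origin, and their nonzero edge coefficients are all equal. We now determine up to which treewidth they account for all nontrivial facets through the origin.

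We use the following theorem of Prodon, Liebling and Gröflin [14]; see Goemans [9]. Replace each edge of a graph of treewidth at most two by two opposite arcs, and choose a root and terminals. Then any nonnegative capacity vector that admits a unit flow from the root to each terminal dominates a convex combination of arborescences from that root containing all terminals.

**Theorem 9.** *Suppose that $G$ has treewidth at most two and there is one minimal dependent set. Then every facet of $P$ through the origin is defined by a constraint of (2) or by a tree inequality.*

**Proof.** Let $\gamma z\le\eta x$ define such a facet, and apply Lemma 1 with $c_e=\max(\gamma_e,0)$ and $\pi=\eta$. Here $v^*=0$. If $v_0=0$, the inequality follows from (2). Otherwise scale it so that $v_0=1$. Then $a\in\mathrm{ST}$, and evaluating (6) at the origin gives $\sum_i a_{0i}=1$.

Fix $r\in C$. A unit flow from $0$ to $r$ saturates all root arcs. For each of its paths $0,i_1,\dots,i_p=r$, we have the identity

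$$y_{0i_1}+\sum_{l<p}y_{i_li_{l+1}}=y_{0r}+\sum_{l<p}y_{i_{l+1}i_l}.$$

Move the capacity used by each path from the arcs on the left to those on the right. This leaves the function $ay$ unchanged, and hence also its values $a(\operatorname{in}(U))$ at the points $p(U)$. Afterwards $a_{0r}=1$ and the other root arcs have capacity zero.

By the quoted theorem, $a$ dominates a convex combination of Steiner arborescences whose only root arc is $0r$. So the given inequality follows from (2) and the tree inequalities. In either case, since it defines a facet of a full dimensional polytope, it is a positive multiple of one of the inequalities that imply it. $\square$

**Theorem 10.** *Let $b_1,\dots,b_q$ be positive integers smaller than $2^L$. There is an instance with one minimal dependent set, on a planar graph of treewidth at most three with at most $6qL+1$ nodes, such that $P$ has a facet through the origin in which $q$ edge coefficients are proportional to $b_1,\dots,b_q$.*

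**Proof.** Let $M$ be a nonsingular 0–1 matrix of order at least three such that the solution of $M\theta=\mathbf 1$ is positive. Form a graph with a node $r$, a node $u$ for each variable, and a node $t$ for each equation. Join $r$ to every variable, and join $u$ to $t$ when $M_{tu}=1$. Let $C$ consist of $r$ and the equation nodes. We claim that

$$\sum_u\theta_u\,y_{ru}+\sum_{u,t:\,M_{tu}=1}\theta_u\,y_{ut}\ge x_r \tag{16}$$

defines a facet. It is valid, because it is (5) with $a_{0r}=1$ and $a_{ru}=a_{ut}=\theta_u$.

Consider an equation satisfied by all points of $P$ that are tight in (16). The origin is such a point, so the equation can be written as

$$\sum_u a'_{ru}y_{ru}+\sum_{u,t:\,M_{tu}=1}a'_{ut}y_{ut}=\sum_i\eta_ix_i.$$

The following feasible points are tight in (16).

(a) The cluster $\{t\}$, for an equation $t$. It gives $\eta_t=0$.

(b) The cluster consisting of a variable $u$ and all equations containing it, with all induced edges. It gives $\eta_u=0$.

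(c) The point $p(\{t\}\cup R)$, where $R$ is any subset of the variables of equation $t$. It gives

$$\sum_{u\in R}a'_{ru}+\sum_{u\notin R,\ M_{tu}=1}a'_{ut}=\eta_r.$$

Varying $R$ in (c) shows that $a'_{ut}=a'_{ru}$, and then that $M(a'_{ru})_u=\eta_r\mathbf 1$. Hence $a'_{ru}=\eta_r\theta_u$. The equation is therefore a multiple of (16), which proves the claim.

It remains to choose $M$. Given a variable $\xi$ with value in $[0,1)$, introduce three variables and three equations:

$$u_1+u_3=1,\qquad u_2+u_3=1,\qquad u_1+u_2+\xi=1. \tag{17}$$

When the value of $\xi$ is zero, omit that variable. The unique solution of (17) is

$$u_1=u_2=(1-\xi)/2,\qquad u_3=(1+\xi)/2,$$

and it is positive. Every multiple $\zeta\in(0,1)$ of $2^{-L}$ is one of these values for $\xi=|2\zeta-1|$, which is a multiple of $2^{-(L-1)}$. By induction, a chain of at most $L$ blocks (17) produces a variable of value $\zeta$. Use a separate chain for each number $b_i/2^L$. The resulting matrix is block triangular and nonsingular, and these numbers appear as edge coefficients in (16).

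Each block contributes a cycle on six nodes, and consecutive cycles in a chain are joined by one edge. Thus $G-r$ is outerplanar. It follows that $G$ is planar and has treewidth at most three. $\square$

In particular, the single chain for $2^{-L}$ has $n=6L+1$ and contains both $2^{-L}$ and $1-2^{-L}$. Its facet has two edge coefficients in the ratio $2^{(n-1)/6}-1$.
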